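\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\Po}{\mathrm{Po}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf Is the latent variable needed?\\ Asymptotic conjugacy of normalized finite point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Priors for mixtures with a random number $M$ of components are often built by normalizing independent jumps with a common density $h$. Argiento and De Iorio showed that, given a sample of size $n$ and a latent variable, the posterior is again a normalization of independent jumps. We determine when the conditioning on the latent variable can be dropped, with vanishing total variation error for the whole random measure. If $h$ has a finite mean, this is possible for all priors with $M/n\to0$ if and only if the logarithm of a jump has finite Fisher information. The condition on $M$ is sharp. When $n/M$ has a positive finite limit, the error stays above an explicit constant, which is the exact limit for non-random $M$ and is zero only for Gamma jumps. Under a shape condition on $h$ we also obtain, given $M$, a bound of the optimal order $M/n$ that holds for every sample. The atoms may be arbitrarily dependent.
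\end{abstract}

\section{Introduction}
In a Bayesian mixture model each observation is drawn from a kernel indexed by a parameter $\theta_i$, and $\theta_1,\dots,\theta_n$ are a sample from a discrete random probability measure
\begin{equation}\label{eq:P}
P=\sum_{j=1}^M w_j\delta_{\tau_j},\qquad w_j=\frac{S_j}{T},\qquad T=\sum_{j=1}^MS_j .
\end{equation}
Inference rests on the conditional law of $P$ given the $\theta_i$. If the jumps $S_j$ are i.i.d.\ Gamma variables, this law is again of the form \eqref{eq:P}, with independent Gamma jumps whose shapes are increased by the cluster sizes. This conjugacy is a main attraction of Dirichlet weights; see Miller and Harrison (2018).

Argiento and De Iorio (2022) allow any jump density $h$, and call the resulting prior a normalized independent finite point process (Norm-IFPP). Their main result, Theorem~2 of the 2019 arXiv version, restores conjugacy conditionally. Given the sample and a latent variable $U_n$, the unnormalized process is the superposition of independent allocated jumps and of an independent process of non-allocated jumps. The device comes from James, Lijoi and Pr\"unster (2009), who use it for normalized completely random measures. In the homogeneous part of that class, only the Dirichlet process is conjugate (James, Lijoi and Pr\"unster, 2006). The most general finite version known to us is Theorem~1 of Beraha, Argiento, Camerlenghi and Guglielmi (2024), in which the atoms form an arbitrary finite simple point process.

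All these representations are conditional on $U_n$. Integrating it out couples the jumps, and the representations do not say how much of this dependence survives normalization. Large-sample theory for normalized random measures, as in Zhang and Hu (2022), concerns consistency and Gaussian limits, and does not answer the question either. The problem is related to the merging of Bayes and empirical Bayes posteriors. Petrone, Rousseau and Scricciolo (2014) study merging in total variation in parametric models, and Scott and Berger (2010, Section~4.3) show in a Gaussian example that merging can fail when the number of effects grows.

\subsection{Contribution of this work}
We prove an unconditional form of the posterior characterization and find its limits. Let $\Delta_n$ be the total variation distance from the posterior of $P$ to the set of all normalized independent superpositions, and let $I$ be the Fisher information of $\log S_1$.
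\begin{enumerate}
\item If $I<\infty$, then $\Delta_n\to0$ whenever $T/n\to0$, whatever the prior on $M$ and on the atoms (Theorem~\ref{thm:main}). For jumps with a finite mean the condition is $M/n\to0$, so the dimension of $P$ may grow almost as fast as the sample size. For large $M$ it suffices to replace $U_n$, in the laws of the jumps, by an explicit statistic.
\item For every $h$ with a finite mean, with no smoothness assumption, we identify the error when $M$ is proportional to $n$ (Theorem~\ref{thm:limit}). It follows that $M/n\to0$ cannot be weakened to $M=O(n)$ for any non-Gamma $h$, and that $I<\infty$ is necessary (Corollary~\ref{cor:iff}).
\item Under a shape condition, and given $M$, the error is $O(M/n)$ for every sample, and this order is optimal (Theorem~\ref{thm:finite}).
\end{enumerate}
The first two results combine local asymptotic normality with the idea of missing information (Orchard and Woodbury, 1972). The third adapts the mean field argument of Lacker, Mukherjee and Yeung (2022) to a posterior that need not be strongly log-concave.

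Section~\ref{sec:model} recalls the model and the conditional characterization. Section~\ref{sec:results} states the results, Section~\ref{sec:examples} applies them to the usual jump densities, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Normalized Finite Point Processes}\label{sec:model}
Let $\Phi=\{\tau_1,\dots,\tau_M\}$ be a random finite non-empty subset of a Borel set $\Theta\subset\R^d$. Let $S,S_1,S_2,\dots$ be i.i.d.\ with density $h$ on $(0,\infty)$, independent of $\Phi$. Put $\psi(u)=\E e^{-uS}$ and $\mu=\E S\le\infty$, and define $P$ by \eqref{eq:P}. The Norm-IFPP is the case in which $M$ has a law $(q_m)$ and, given $M$, the atoms are i.i.d.\ from a non-atomic distribution.

Let $\bm\theta=(\theta_1,\dots,\theta_n)$ be a sample from $P$, with distinct values $\theta_1^\star,\dots,\theta_k^\star$ and multiplicities $n_1,\dots,n_k$. Let $\Pi_n$ be the law of $P$ given $\bm\theta$. We write $N_j\ge0$ for the number of observations equal to $\tau_j$, and $\bm N,\bm S,\bm w$ for the $M$-vectors of counts, jumps and weights. The latent variable is
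\[
U=U_n=\Gamma_n/T,\qquad V=\log U,
\]
where $\Gamma_n\sim\mathrm{Gamma}(n,1)$ is independent of $(\Phi,\bm S,\bm\theta)$. Put $\Po(i;x)=e^{-x}x^i/i!$ and
\[
g_u(i)=\int_0^\infty\Po(i;us)h(s)\,ds,\qquad h_{i,u}(s)=\frac{\Po(i;us)h(s)}{g_u(i)}\propto s^ie^{-us}h(s).
\]
Multiplying the multinomial likelihood by the Gamma density shows that, given $\Phi$ with $M=m$, the joint density of $(\bm S,V,\bm N)$ is
\begin{equation}\label{eq:joint}
n\prod_{j=1}^m\Po(N_j;e^vs_j)\,h(s_j),\qquad N_1+\dots+N_m=n .
\end{equation}
Hence, given $(\Phi,\bm\theta,U)$, the jumps are independent with densities $h_{N_j,U}$. For a Norm-IFPP, the number of non-allocated atoms given $\bm\theta$ and $U=u$ equals $l$ with probability proportional to $\psi(u)^lq_{l+k}(l+k)!/l!$. These two facts are the substance of the theorem of Argiento and De Iorio. The next definition keeps the structure of their conclusion and omits the latent variable.

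\begin{definition}
Given $\bm\theta$, let $\mathcal Q_n$ be the set of laws of the normalizations of
\[
\sum_{j=1}^kA_j\delta_{\theta_j^\star}+\sum_{l=1}^{M'}B_l\delta_{\tau_l'} .
\]
Here $\Phi'=\{\tau'_1,\dots,\tau'_{M'}\}$ is a random finite set avoiding the $\theta_j^\star$, the $A_j$ are positive, the $B_l$ are positive and identically distributed, and $\Phi',A_1,\dots,A_k,B_1,B_2,\dots$ are independent. The {\bf conjugacy defect} is
\[
\Delta_n=\inf_{Q\in\mathcal Q_n}\|\Pi_n-Q\|,\qquad\text{where}\quad\|\Pi-Q\|=\sup_E|\Pi(E)-Q(E)| .
\]
For $u>0$, let $\Pi_n^u$ be the member of $\mathcal Q_n$ in which $A_j\sim h_{n_j,u}$, $B_l\sim h_{0,u}$, and $\Phi'$ has the law of the set of non-allocated atoms given $\bm\theta$.
\end{definition}

For a Norm-IFPP, the non-allocated part of $\Pi_n^u$ is again an independent finite point process. In asymptotic statements $h$ is fixed, the law of $\Phi$ may depend on $n$ in any way, and $\bm\theta$ is drawn from the model. Probabilities involving $\Delta_n$ may be read as outer probabilities.

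\section{Posterior Characterization without the Latent Variable}\label{sec:results}
Let $f(y)=e^yh(e^y)$ be the density of $Y=\log S$. If $f$ has an absolutely continuous version, put
\[
a(s)=1+\frac{sh'(s)}{h(s)},\qquad I=\int_{\{f>0\}}\frac{f'(y)^2}{f(y)}\,dy=\E\,a(S)^2\in(0,\infty].
\]
Otherwise put $I=\infty$.

\subsection{Fewer components than observations}
Define
\[
K(p)=\sum_{j=1}^k\{1-(1-p)^{n_j}\},\qquad R_p(u)=\frac{1-\psi(pu)}{1-\psi(u)} .
\]
Thus $K(p)$ is the expected number of clusters left when each observation is kept with probability $p$. Let $\hat p\in(0,1)$ solve $K(\hat p)=k/2$. Let $\hat u$ be the largest positive root of $R_{\hat p}(u)=1/2$, with $\hat u=1$ if there is none. This statistic does not involve the law of $\Phi$.

\begin{theorem}\label{thm:main}
Suppose that $I<\infty$ and that $T/n\to0$ in probability. Then $\Delta_n\to0$ in probability. If in addition $M\to\infty$ in probability, then $\|\Pi_n-\Pi_n^{\hat u}\|\to0$ in probability.
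\end{theorem}
\noindent\textit{Proof:} in Appendix~\ref{app:main}. $\blacksquare$

\medskip
No moment of $h$ is required. If $\mu<\infty$, the condition $T/n\to0$ is equivalent to $M/n\to0$. For a prior that does not change with $n$ the theorem is an easy finite-dimensional fact. Its content is the uniformity in the prior.

\subsection{As many components as observations}
Suppose now that $\mu<\infty$. For $\lambda>0$ put $u=\lambda/\mu$ and $X=uS$, and let $C$ be Poisson with mean $X$ given $S$, so that $C$ has law $g_u$. The Fisher information of $C$ about $\log u$ is
\begin{equation}\label{eq:J}
J=J(\lambda)=\E\{C-\E(X\mid C)\}^2=\lambda-\E\Var(X\mid C)\in(0,\lambda).
\end{equation}
With $1/\infty=0$, define
\[
r(\lambda)=\frac{1/J(\lambda)}{1/\lambda+1/I}.
\]
For $r\ge1$ and $\epsilon\sim\calN(0,1)$, define
\[
D(r)=\|\calN(0,1)-\calN(0,r)\|=\sup_{c>0}\Prob(c/\sqrt r<|\epsilon|\le c).
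\]
The function $D$ increases continuously from $D(1)=0$ to $D(\infty)=1$.

\begin{proposition}\label{prop:r}
Let $h$ be any density with $\mu<\infty$.
\begin{enumerate}
\item[(a)] For each $\lambda>0$ we have $r(\lambda)\ge1$, with equality if and only if $h$ is a Gamma density.
\item[(b)] As $\lambda\to\infty$, $r(\lambda)\to1$ if $I<\infty$, and $r(\lambda)\to\infty$ if $I=\infty$.
\item[(c)] If $I<\infty$ and $h$ is positive, $C^2$ and not Gamma, then $\liminf_{\lambda\to\infty}\lambda D(r(\lambda))>0$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} in Appendix~\ref{app:r}. $\blacksquare$

\medskip
The inequality $1/J\ge1/\lambda+1/I$ in (a) is a mixed Poisson analogue of that of Stam (1959). The ratio of its two sides measures the failure of conjugacy.

\begin{theorem}\label{thm:limit}
Let $h$ be any density with $\mu<\infty$, and let $n/M\to\lambda\in(0,\infty)$ in probability. Then
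\[
\Delta_n\ge D(r(\lambda))-o_P(1).
\]
If $M$ is non-random, then both $\Delta_n$ and $\inf_{u>0}\|\Pi_n-\Pi_n^u\|$ converge in probability to $D(r(\lambda))$.
\end{theorem}
\noindent\textit{Proof:} in Appendix~\ref{app:limit}. $\blacksquare$

\medskip
The lower bound holds against every choice of independent jumps. In particular, for non-random $M$, no such choice is asymptotically better than fixing the latent variable.

\begin{corollary}\label{cor:iff}
Let $\mu<\infty$. Then $I<\infty$ if and only if $\Delta_n\to0$ in probability for every sequence of priors with $M/n\to0$ in probability. If $I=\infty$, there are Norm-IFPP priors with $M-1\sim\mathrm{Poisson}(\Lambda_n)$ and $\Lambda_n=o(n)$ for which $\Delta_n\to1$ in probability.
\end{corollary}
\noindent\textit{Proof:} Sufficiency is Theorem~\ref{thm:main}. If $I=\infty$, apply Theorem~\ref{thm:limit} with $\Lambda_n=n/\lambda$ for $\lambda=1,2,\dots$. Since $D(r(\lambda))\to1$, a diagonal argument gives $\lambda_n\to\infty$ such that $\Lambda_n=n/\lambda_n$ has the stated property. $\blacksquare$

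\subsection{A bound for every sample}
The rescaled jumps $US_j$ have the same normalization as the $S_j$. Under a shape condition they are nearly independent for every sample, without conditioning on $U$.

\begin{theorem}\label{thm:finite}
Let $h$ be positive and $C^2$. Suppose that, for some $L,\alpha,\beta>0$ and all $s>0$,
\begin{equation}\label{eq:shape}
-L\le a'(s)<0,\qquad a(s)\le\alpha-\beta s .
\end{equation}
For every $n\ge3$ and every value of $(\bm\theta,\Phi)$, the conditional law of $(US_1,\dots,US_M)$ is within total variation distance
\[
\frac{L(\alpha M+1)}{2\beta(n-2)}
\]
of the product of its marginals. If $M$ is non-random, this quantity bounds $\Delta_n$ for every sample.
\end{theorem}
\noindent\textit{Proof:} in Appendix~\ref{app:finite}. $\blacksquare$

\medskip
Condition \eqref{eq:shape} implies $\mu<\infty$ and $I<\infty$. So, by Theorem~\ref{thm:limit} and Proposition~\ref{prop:r}(c), the order $M/n$ is optimal for each non-Gamma $h$ that satisfies it. More precisely, there is $c>0$ such that, for every large $\lambda$, we have $\Prob(\Delta_n\ge cM/n)\to1$ when $n/M\to\lambda$.

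\section{Important Examples}\label{sec:examples}
\subsection{Gamma jumps and their perturbations}
For Gamma jumps with shape $\gamma$ we have $I=\gamma$ and $J=\lambda\gamma/(\lambda+\gamma)$, so $r(\lambda)=1$, as exact conjugacy requires. For $h(s)\propto s^{\gamma-1}(1+s)^{-c}e^{-s}$ with $c>0$, we have $a(s)=\gamma-s-cs/(1+s)$. Theorem~\ref{thm:finite} gives the bound $(1+c)(\gamma M+1)/(2n-4)$, and its order cannot be improved.

\subsection{Uniform jumps}
Here $f(y)=e^y\mathbf 1\{y<0\}$ is discontinuous, so $I=\infty$. There are priors with $M=o(n)$ whose posterior is asymptotically singular to every member of $\mathcal Q_n$. For $\mathrm{Beta}(\gamma,c)$ jumps, $I<\infty$ exactly when $c>2$. The dichotomy of Corollary~\ref{cor:iff} therefore occurs at $c=2$.

\subsection{Infinitely divisible jumps}
For inverse Gaussian jumps, $a(s)$ is a linear combination of $1$, $s$ and $1/s$, so $I<\infty$. For Bessel jumps, $h(s)\propto s^{-1}e^{-cs}\mathcal I_\gamma(s)$, where $c\ge1$, $\gamma>0$ and $\mathcal I_\gamma$ is the modified Bessel function. Then $a(s)=(1-c)s+O(1)$, and again $I<\infty$.

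If $S$ is $\sigma$-stable, then $\log S$ is a non-zero multiple of the logarithm of an exponential variable plus an independent term (Kanter, 1975). Convolution does not increase Fisher information, so $I<\infty$. Since $T$ has the law of $M^{1/\sigma}S$, Theorem~\ref{thm:main} applies when $M/n^\sigma\to0$.

\section{Conclusions}\label{sec:concl}
For jumps with a finite mean, finite Fisher information is exactly the condition under which the superposition form of the posterior survives the removal of the latent variable throughout the range $M=o(n)$. Only Gamma jumps keep this property when $M$ is proportional to $n$. Theorems~\ref{thm:main} and~\ref{thm:limit} concern samples drawn from the model, while Theorem~\ref{thm:finite} covers all samples for a narrower class of densities. We have not determined the exact limit in Theorem~\ref{thm:limit} for random $M$, nor a converse to Theorem~\ref{thm:main} for jumps with an infinite mean.

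\appendix
\section{Appendix: Proofs}
\subsection{Preliminary results}
Put $Y_j=\log S_j$, $X_j=US_j=\Gamma_nw_j$ and $u_*=n/T$. Then $V-\log u_*=\log(\Gamma_n/n)=O_P(n^{-1/2})$. We write $\E_{i,u}$ for expectation when $S\sim h_{i,u}$. For probability densities $\pi$ and $\pi'$,
\begin{equation}\label{eq:d}
\|\pi-\pi'\|^2\le d(\pi,\pi'):=1-\Big(\int\sqrt{\pi\pi'}\Big)^2=\min_{c\in\R}\int(\sqrt\pi-c\sqrt{\pi'})^2,
\end{equation}
and $d$ is subadditive over products.

We use the variational formula (Huber, 1981, Section~4.4)
\begin{equation}\label{eq:huber}
I=\sup\{(\E\eta'(Y))^2/\E\eta(Y)^2:\ \eta\in C_c^\infty(\R),\ \E\eta(Y)^2>0\},
\end{equation}
which also holds when $I=\infty$. If $I<\infty$, then $f$ is bounded and continuous, and $\xi=\sqrt f$ is locally absolutely continuous with $\xi'(y)=a(e^y)\xi(y)/2\in L^2$.

\begin{lemma}\label{lem:basic}
Let $M=m$ be non-random and $n\ge2$.
\begin{enumerate}
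\item[(a)] $\E\{(N_j-X_j)^2\mid\bm S\}=nw_j$ and $\E\{(N_j-X_j)^2/X_j\mid\bm S\}=n/(n-1)\le2$.
\item[(b)] There is an absolute constant $c_0$ such that, for every $\bm S$-measurable $p\in(0,1]$,
\[
\E|K(p)/m-1+\psi(pu_*)|\le c_0/\sqrt m .
\]
\item[(c)] If $I<\infty$, $u\to\infty$, $i/u\to s>0$ and $f(\log s)>0$, then $\|h_{i,u}-\mathrm{Gamma}(i,u)\|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $\bm S$, the variables $N_j\sim\mathrm{Binomial}(n,w_j)$ and $X_j=\Gamma_nw_j$ are independent. Expand the squares and use $\E\Gamma_n^{-1}=1/(n-1)$.

(b) We have $m-K(p)=\sum_j(1-p)^{N_j}$, with $0^0=1$. Given $\bm S$, two distinct terms have covariance $(1-pw_i-pw_j)^n-(1-pw_i)^n(1-pw_j)^n\le0$, so the conditional variance is at most $m$. The conditional mean is $\sum_j(1-pw_j)^n$. It is within $1$ of $\sum_je^{-pu_*S_j}$, because $0\le e^{-nx}-(1-x)^n\le nx^2e^{-nx}\le x$ on $[0,1]$. Finally, $\sup_{z>0}|m^{-1}\sum_je^{-zS_j}-\psi(z)|$ is at most the Kolmogorov distance between $h$ and the empirical law of the jumps. By the Dvoretzky--Kiefer--Wolfowitz inequality, this distance has mean $O(m^{-1/2})$.

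(c) The ratio of the two densities is proportional to the bounded continuous function $f\circ\log$, and $\mathrm{Gamma}(i,u)$ concentrates at $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
If $S\sim h_{i,u}$ and $u=e^v$, then $\log(uS)$ has density
\[
\pi_{i,v}(x)=\Po(i;e^x)f(x-v)/g_u(i).
\]
Write $\pi_{\bm N,v}=\bigotimes_j\pi_{N_j,v}$. A common rescaling of the jumps leaves $P$ unchanged. Hence $\Pi_n$ is obtained by drawing $(\Phi,V)$ given $\bm\theta$, drawing log-jumps from $\pi_{\bm N,V}$, and normalizing. Using $\pi_{\bm N,\log\hat u}$ instead gives $\Pi_n^{\hat u}$. By convexity,
\begin{equation}\label{eq:convex}
\E\|\Pi_n-\Pi_n^{\hat u}\|\le\E\|\pi_{\bm N,V}-\pi_{\bm N,\log\hat u}\| .
\end{equation}
In Steps 1 and 2, $M=m\to\infty$ is non-random and $T/n\to0$ in probability. Then $m/n\to0$, and $U,u_*\to\infty$ in probability.

\medskip\noindent\emph{Step 1: for each $A>0$, in probability,}
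\begin{equation}\label{eq:flat}
\sup_{|t|\le A/\sqrt m}\|\pi_{\bm N,V}-\pi_{\bm N,V+t}\|\to0 .
\end{equation}
Put $\delta=A/\sqrt m$. For every real $b$,
\[
\xi(y)-e^{tb}\xi(y-t)=\int_0^te^{sb}(\xi'-b\xi)(y-s)\,ds .
\]
So \eqref{eq:d} and the Cauchy--Schwarz inequality give
\[
\sup_{|t|\le\delta}d(\pi_{i,v},\pi_{i,v+t})\le\delta e^{2\delta|b|}\int_{-\delta}^\delta\!\int\frac{\Po(i;ue^y)}{g_u(i)}(\xi'-b\xi)^2(y-s)\,dy\,ds .
\]
Fix $\eta\in C_c(\R)$, with $\eta(-\infty)=0$. Take $(i,u)=(N_1,U)$ and $b=\eta(\log(N_1/U))$. By \eqref{eq:joint}, multiplying the law of $(\bm N,U)$ by $\Po(N_1;Ue^y)/g_U(N_1)$ gives its law in the model with $S_1$ set to $e^y$. Denote probability and expectation in that model by $\Prob^y$ and $\E^y$. On the event $U\ge u_0$, the inner integral thus has expectation at most
\begin{equation}\label{eq:two}
2\|\xi'-\eta\xi\|_2^2+2\int f(y-s)\,\E^y[\{b-\eta(y-s)\}^2;\,U\ge u_0]\,dy .
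\end{equation}
Under $\Prob^y$ we have $b=\eta(y+\log(N_1/X_1))$ and $X_1=Ue^y$. Lemma~\ref{lem:basic}(a) gives
\[
\Prob^y(|N_1/X_1-1|>\varepsilon,\ U\ge u_0)\le\frac{2}{\varepsilon^2u_0e^y}.
\]
By uniform continuity of $\eta$ and dominated convergence, the second term of \eqref{eq:two} tends to zero as $u_0\to\infty$ and $\delta\to0$, uniformly in $m$, $n$ and $|s|\le\delta$.

Now sum over the $m$ exchangeable coordinates, and use $m\delta^2=A^2$ and $\Prob(U<u_0)\to0$. The square of the supremum in \eqref{eq:flat} has an expectation whose upper limit is at most $4A^2\|\xi'-\eta\xi\|_2^2$. This can be made arbitrarily small, since $C_c(\R)$ is dense in $L^2(f)$.

\medskip\noindent\emph{Step 2: $\log\hat u-V=O_P(m^{-1/2})$.}
The equation $R_p(u)=1/2$ is equivalent to
\[
p=p(u):=u^{-1}\psi^{-1}\big(\{1+\psi(u)\}/2\big).
\]
As $u\to\infty$, we have $up(u)\to z_0:=\psi^{-1}(1/2)$ and $u\psi'(u)\to0$. Hence $\chi(v)=-\log p(e^v)$ satisfies $\chi'(v)\to1$ as $v\to\infty$.

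Apply Lemma~\ref{lem:basic}(b) at $p=1$, where $K(1)=k$, and at $p_\pm=\min\{1,p(u_*)e^{\pm A/\sqrt m}\}$. This gives
\[
m^{-1/2}\{K(p_\pm)-k/2\}=\pm Az_0|\psi'(z_0)|+o_P(1)+\varepsilon_\pm,\qquad\E|\varepsilon_\pm|\le2c_0 .
\]
Since $K$ is increasing and $A$ is arbitrary, $-\log\hat p=\chi(\log u_*)+O_P(m^{-1/2})$. On some right half-line the slope of $\chi$ lies in $[1/2,2]$. With probability tending to one, the equation $\chi(v)=-\log\hat p$ has a root in this half-line, and that root is $\log\hat u$. So $\log\hat u-\log u_*=O_P(m^{-1/2})$, and the claim follows.

\medskip\noindent\emph{Step 3: general priors.}
Let $e(m,n)$ be the right side of \eqref{eq:convex} when $M=m$. By Steps 1 and 2, $e(m,n)\to0$ along every sequence with $m\to\infty$ and $\E\min\{1,(S_1+\dots+S_m)/n\}\to0$. As $\E\min(1,T/n)\to0$ by assumption, Markov's inequality gives
\begin{equation}\label{eq:large}
\lim_{l\to\infty}\limsup_{n\to\infty}\E\{e(M,n);\,M>l\}=0 .
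\end{equation}
This proves the second assertion of the theorem.

For the first, let $Q_n\in\mathcal Q_n$ have $A_j\sim\mathrm{Gamma}(n_j,1)$, $B_l\sim\mathrm{Gamma}(1,1)$ and the same $\Phi'$ as $\Pi_n^u$. Let $e'(m,n)$ be the analogue of $e(m,n)$ for these jumps. For fixed $m$ we have $N_j/U\to S_j$ in probability and $f(Y_j)>0$ almost surely, so $e'(m,n)\to0$ by Lemma~\ref{lem:basic}(c). Use $\Pi_n^{\hat u}$ when $k>l$ and $Q_n$ otherwise. Then
\[
\E\Delta_n\le\E\{e(M,n);\,M>l\}+\max_{m\le2l}e'(m,n)+\Prob(k<M/2).
\]
The last term tends to zero, because $\E(1-k/M)=\Prob(N_1=0)\le\E e^{-nS_1/T}\to0$. Now \eqref{eq:large} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:r}}\label{app:r}
Let $\mathcal H$ be the Hilbert space of square integrable variables $\phi(C,Y)$ with $\E(\phi\mid C)=0$. It contains $W=X-\E(X\mid C)$, and $\|W\|_2^2=\lambda-J$. Let $\mathcal T$ be the dense subspace of functions
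\[
\phi(i,y)=\eta_i(y)-\E\{\eta_i(Y)\mid C=i\},
\]
where $\eta_i\in C_c^\infty(\R)$ and only finitely many $\eta_i$ are non-zero. A prime denotes the derivative in $y$. The following lemma also provides the test statistics for Theorem~\ref{thm:limit}.

\begin{lemma}\label{lem:var}
$\sup\{\langle\phi,W\rangle^2:\ \phi\in\mathcal T,\ \|\phi\|_2=1,\ \E\phi'(C,Y)=0\}=J\{r(\lambda)-1\}$.
\end{lemma}
\begin{proof}
Suppose first that $I<\infty$. Given $C=i$, the density of $Y$ is proportional to $e^{iy-ue^y}f(y)$, with logarithmic derivative $G=C-X+a(S)$. Integration by parts gives $\E(G\mid C)=0$ and $\E\phi'=-\langle\phi,G\rangle$. So the functions of $\mathcal T$ with $\E\phi'=0$ are dense in the orthogonal complement of $G$ in $\mathcal H$. Since $\E(C-X\mid S)=0$,
\[
\|G\|_2^2=\lambda+I,\qquad\langle W,G\rangle=\E\{(X-C)G\}=-\lambda .
\]
The supremum is therefore $\|W+\lambda G/(\lambda+I)\|_2^2=\lambda-J-\lambda^2/(\lambda+I)=J(r-1)$.

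Now let $I=\infty$, and suppose that $|\E\phi'|\le c\|\phi\|_2$ on $\mathcal T$. Take $\eta_i=\eta\mathbf 1\{i\le l\}$ and let $l\to\infty$. Then $|\E\eta'(Y)|\le c\|\eta(Y)\|_2$, which contradicts \eqref{eq:huber}. So the functional $\phi\mapsto\E\phi'$ is unbounded and its kernel is dense. The supremum is $\lambda-J=J(r-1)$.
\end{proof}

\noindent(a) The lemma gives $r\ge1$. If $I=\infty$, then $r=\lambda/J>1$ and $h$ is not Gamma. If $I<\infty$, put $b(s)=a(s)+Is/\mu$. The variable $W+\lambda G/(\lambda+I)$ differs from $\lambda b(S)/(\lambda+I)$ by a function of $C$, so
\begin{equation}\label{eq:gap}
J(r-1)=\Big(\frac\lambda{\lambda+I}\Big)^2\,\E\Var\{b(S)\mid C\}.
\end{equation}
Each $h_{i,u}$ is equivalent to $h$, so $r=1$ if and only if $b(S)$ equals a constant $\gamma$ almost surely. As $f'=0$ almost everywhere on $\{f=0\}$, this means $f'=(\gamma-Ie^y/\mu)f$ almost everywhere, and then $h$ is Gamma. Conversely, $b$ is constant for every Gamma density.

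\medskip\noindent(b) Let $I<\infty$. From $\E(G\mid C)=0$ we get $J=\E[\E\{a(S)\mid C\}^2]$. Hence $0\le I-J\le\E\{a(S)-\eta(C/u)\}^2$ for every bounded continuous $\eta$. Since $C/u\to S$ in probability and such $\eta$ are dense in $L^2(h)$, we get $J\to I$ and $r\to1$.

For $I=\infty$ we must show that $J/u\to0$. Put $Z=(C-X)/\sqrt u$, so that $J/u=\E\{\E(Z\mid C)^2\}$. The variable $Z$ converges in law to $\sqrt S\,\epsilon$, with $\epsilon$ an independent standard normal variable, and $\E Z^2=\mu=\E S\epsilon^2$. So $Z^2$, and with it $\E(Z\mid C)^2$, is uniformly integrable along any sequence $u\to\infty$. It suffices to show that
\[
\E|\E(Z\mid C)|=u^{-1/2}\sum_i\Big|\int(i-us)\Po(i;us)h(s)\,ds\Big|\to0 .
\]
The middle expression is a seminorm in $h$, bounded by $\int\sqrt s\,|h(s)|\,ds$ for all $u$. By density, it is enough to treat $h\in C_c^\infty(0,\infty)$. For such $h$, the identity $(i-us)\Po(i;us)=s\,\partial_s\Po(i;us)$ and integration by parts give the bound $u^{-1/2}\int|(sh)'|\to0$.

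\medskip\noindent(c) Suppose $i/u\to s>0$. By Lemma~\ref{lem:basic}(c) and the delta method, the law of $\sqrt u\{b(S)-b(i/u)\}$ under $h_{i,u}$ tends to $\calN(0,sb'(s)^2)$. The variance is lower semicontinuous under weak convergence, and $C/u\to S$. So Fatou's lemma gives
\[
\liminf_{u\to\infty}u\,\E\Var\{b(S)\mid C\}\ge\E\{Sb'(S)^2\}>0 .
\]
Combine this with \eqref{eq:gap}, $J\le I$ and $D(r)\ge\Prob(r^{-1/2}<|\epsilon|\le1)$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
Put $u=\lambda/\mu$, $\sigma_0^2=1/J$ and $\sigma_1^2=1/\lambda+1/I$, so that $r=r(\lambda)=\sigma_0^2/\sigma_1^2$. We first show that $\sigma_0^2/m$ and $\sigma_1^2/m$ are the asymptotic variances of $V$ given the counts and given the weights.

\begin{lemma}\label{lem:bvm}
Let $M=m$ be non-random, with $n/m\to\lambda$.
\begin{enumerate}
\item[(a)] In probability, $U\to u$ and $\#\{j:N_j=i\}/m\to g_u(i)$ for each $i\ge0$. There is a function $v_0$ of $(n_1,\dots,n_k)$, defined without reference to $m$, such that $V-v_0=O_P(m^{-1/2})$.
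\item[(b)] $\inf_c\|\LL(\sqrt mV\mid\bm N)-\calN(c,\sigma_0^2)\|\to0$ in probability.
\item[(c)] $\inf_c\|\LL(\sqrt mV\mid\bm w)-\calN(c,\sigma_1^2)\|\to0$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $T/m\to\mu$, we have $U\to u$, and $(N_1,X_1),(N_2,X_2)$ converge jointly in law to independent copies of $(C,X)$. Exchangeability then gives the convergence of the frequencies.

The function $\kappa(z)=-z\psi'(z)/\{1-\psi(z)\}$ is less than $1$, and tends to $1$ as $z\to0$ because $\mu<\infty$. Fix $p$ so small that $\kappa(pu)>\kappa(u)$. Then $R_p'(u)>0$. By Lemma~\ref{lem:basic}(b), $K(p)/k=R_p(u_*)+O_P(m^{-1/2})$. Define $e^{v_0}$ by applying the local inverse of $R_p$ near $u$ to $K(p)/k$, with $v_0=0$ when this is not possible.

(b) The density of $V$ given $\bm N$ is proportional to $e^{\ell(v)}$, where $\ell(v)=\sum_j\log g_{e^v}(N_j)$. Put $\bar\Gamma=\E(\Gamma_n\mid\bm N,V)$, so that $\E(\bar\Gamma-n)^2\le n$. Since $\sum_jX_j=\Gamma_n$, Jensen's inequality gives
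\begin{equation}\label{eq:jensen}
\ell(V+s)-\ell(V)=ns+\log\E\{e^{-(e^s-1)\Gamma_n}\mid\bm N,V\}\ge ns-(e^s-1)\bar\Gamma .
\end{equation}
Differentiating the identity gives
\[
\ell'(V)=n-\bar\Gamma,\qquad\ell''(V)=-\bar\Gamma+\sum_j\Var(X_j\mid\bm N,V).
\]
The variable $(N_1-X_1)^2$ converges in law to $(C-X)^2$, and its mean $n/m$ tends to $\lambda=\E(C-X)^2$. It is therefore uniformly integrable. So is $\Var(X_1\mid\bm N,V)$, which is at most $\E\{(N_1-X_1)^2\mid\bm N,V\}$. Each $\Var(X_j\mid\bm N,V)$ is a fixed function of $(N_j,U)$, continuous in $U$. By (a) and truncation of the counts, their average tends in $L^1$ to $\E\Var(X\mid C)=\lambda-J$. Thus
\begin{equation}\label{eq:curv}
\E|\ell''(V)/m+J|\to0 .
\end{equation}

Put $F(t)=\ell(V+t/\sqrt m)-\ell(V)$, and let $V'$ be a conditionally independent copy of $V$ given $\bm N$. Given $(\bm N,V)$, the variable $\sqrt m(V'-V)$ has density $\rho(t)=\rho(0)e^{F(t)}$. This variable is tight by (a). Moreover
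\[
\Prob\{\rho(0)\le\varepsilon\}\le2A\varepsilon+\Prob(\sqrt m|V-v_0|>A),
\]
so $1/\rho(0)=O_P(1)$. By \eqref{eq:jensen}, $\sup_{|t|\le A}1/\rho(t)=O_P(1)$ for each $A$. Now \eqref{eq:curv} says that $\E\int|F''+J|\rho\to0$, and therefore $\int_{-A}^A|F''+J|\to0$ in probability. Hence
\[
F(t)=tF'(0)-Jt^2/2+o_P(1)
\]
uniformly on compact sets, with $F'(0)=O_P(1)$. Together with tightness, this gives $\|\rho-\calN(F'(0)/J,1/J)\|\to0$ in probability, which implies (b).

(c) We have $V=\log\Gamma_n-\log T$, with $\Gamma_n$ independent of $\bm S$. The law of $\sqrt m\log(\Gamma_n/n)$ tends to $\calN(0,1/\lambda)$ in total variation. So it suffices to show that, after centring, $\LL(\sqrt m\log T\mid\bm w)$ tends weakly to $\calN(0,1/I)$ in probability. This is a classical property of location families (see Port and Stone, 1974), and we include the argument.

The density of $\log T$ given $\bm w$ is proportional to $z\mapsto\prod_jf(\log w_j+z)$. For every translation equivariant function $e$ on $\R^m$,
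\begin{equation}\label{eq:equiv}
\log T+e(\log\bm w)=e(\bm Y).
\end{equation}
Let $e_0(\bm y)$ solve $m^{-1}\sum_j\arctan(y_j-e_0)=\E\arctan Y$. By monotonicity and Chebyshev's inequality, $e_0(\bm Y)=O_P(m^{-1/2})$. So \eqref{eq:equiv} gives tightness.

If $I<\infty$, the location family of $f$ is differentiable in quadratic mean. Local asymptotic normality (van der Vaart, 1998, Theorem~7.2) gives, for each $t$,
\[
\prod_j\frac{f(Y_j+t/\sqrt m)}{f(Y_j)}=\exp(tZ_m-It^2/2)+o_P(1),\qquad Z_m=m^{-1/2}\sum_ja(S_j).
\]
The left side has mean at most one and its limit law has mean one, so it is uniformly integrable. Restricting to $\{|Z_m|\le c\}$ and using dominated convergence in $t$, we see that the expansion also holds in $L^1[-A,A]$, in probability. With tightness, the normal limit follows as in (b).

If $I=\infty$, take $\eta\in C_c^\infty(\R)$ with $\E\eta'(Y)\ne0$, and put
\[
e_1(\bm y)=e_0(\bm y)+\frac{m^{-1}\sum_j\eta(y_j-e_0(\bm y))-\E\eta(Y)}{\E\eta'(Y)} .
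\]
This function is equivariant. By Taylor's formula, $\sqrt m\,e_1(\bm Y)$ is asymptotically centred normal with variance $\Var\eta(Y)/\{\E\eta'(Y)\}^2$. By \eqref{eq:huber} this variance can be made arbitrarily small, so \eqref{eq:equiv} gives the degenerate limit.
\end{proof}

\noindent\emph{Upper bound.} Let $M=m$ be non-random. Then $\bm\theta$ determines $\bm N$ up to order, and for every $z>0$
\[
\Delta_n\le\|\Pi_n-\Pi_n^{z}\|\le\|\LL(\bm w\mid\bm N)-\LL(\bm w\mid\bm N,U=z)\| .
\]
It is enough to treat a non-random sequence of count vectors along which both the error in Lemma~\ref{lem:bvm}(b) and the conditional mean of the error in (c) tend to zero. All laws in the rest of this argument are conditional on these counts.

Let $t$ be $\sqrt mV$, centred so that its density $\rho$ tends in $L^1$ to the $\calN(0,\sigma_0^2)$ density $\varphi_0$. Let $\varphi_1$ be the $\calN(0,\sigma_1^2)$ density. Given $\bm w$, the variables $V$ and $\bm N$ are independent. So there is $\zeta=\zeta(\bm w)$ such that the law of $(\bm w,t)$ is within $o(1)$ of $\LL(d\bm w)\varphi_1(t-\zeta)\,dt$. Comparing characteristic functions, $\zeta$ converges in law to $\zeta_\infty\sim\calN(0,\sigma_0^2-\sigma_1^2)$.

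Put $\delta(t)=\|\LL(\bm w\mid t)-\LL(\bm w)\|$. Comparing the law of $(\bm w,t)$ with the product of its marginals on $\{|t|\le\varepsilon\}$ gives
\[
\int_{-\varepsilon}^\varepsilon\delta(t)\rho(t)\,dt\longrightarrow\frac12\int_{-\varepsilon}^\varepsilon\E|\varphi_1(t-\zeta_\infty)-\varphi_0(t)|\,dt .
\]
Divide by $\int_{-\varepsilon}^\varepsilon\rho$ and let $\varepsilon\to0$. We obtain
\[
\limsup_n\inf_t\delta(t)\le\tfrac12\E|\varphi_1(\zeta_\infty)/\varphi_0(0)-1|=D(r).
\]
The last equality holds because $\varphi_1(\cdot)/\varphi_0(0)$ is the density of $\calN(0,(\sigma_0^2-\sigma_1^2)/r)$ with respect to the law of $\zeta_\infty$.

\medskip\noindent\emph{Lower bound.} Now $M$ may be random, and we put $m=\lfloor n/\lambda\rfloor$. Under any member of $\mathcal Q_n$, ratios of weights taken within disjoint blocks of atoms are independent. We construct functions of these ratios that are dependent under $\Pi_n$.

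\medskip\noindent\emph{Step 1: reduction to a fixed sequence of samples.}
Lemma~\ref{lem:bvm} holds along every admissible non-random sequence of values of $M$. By conditioning, (a) and (b) hold in the present setting. Choose integers $m_0$ with $m_0/m\to g_u(0)$ and $\Prob(M-k\ge m_0)\to1$, and put $t=\sqrt m(V-v_0)$. Its posterior law is a mixture of the laws $\LL(t\mid\bm N)$. By Markov's inequality, for each $\varepsilon>0$ there are sets of samples, of probability eventually at least $1-\varepsilon$, along which:
\begin{itemize}
\item $v_0\to\log u$, and $\#\{j:n_j=i\}/m\to g_u(i)$ for each $i\ge1$;
\item $\Prob(M-k\ge m_0\mid\bm\theta)\to1$;
\item the laws $\LL(t\mid\bm\theta)$ are tight, and within $o(1)$ of location mixtures of $\calN(0,1/J)$.
\end{itemize}
Fix such a sequence of samples, and any $Q_n\in\mathcal Q_n$. We must show that $\liminf\|\Pi_n-Q_n\|\ge D(r)$. Passing to a subsequence, we may assume that the distances converge, and that $t$ converges in law to a variable $t_\infty$ which is the sum of a $\calN(0,1/J)$ variable and an independent one.

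Conditioning $Q_n$ on $M'\ge m_0$ keeps it in $\mathcal Q_n$ and increases the distance by at most $o(1)$. (If this event is $Q_n$-null, the distance is $1-o(1)$.) So assume that $M'\ge m_0$ under $Q_n$. Select the $k$ allocated atoms and $m_0$ non-allocated atoms, the latter uniformly at random and in random order. Index the selected atoms by $j$, with counts $N_j$. Under the posterior, given $(M,V)$, their jumps are independent with densities $h_{N_j,U}$.

\medskip\noindent\emph{Step 2: block statistics.}
Fix $\phi$ as in Lemma~\ref{lem:var}, and put $\omega=-\langle\phi,W\rangle$. Fix an integer $B$. Divide the selected atoms into blocks $\mathcal B_1,\dots,\mathcal B_B$, sharing the atoms of each count as evenly as possible. Let $c_b$ be the average of $Y_j$ over the atoms of $\mathcal B_b$ with $N_j=1$, minus $\E_{1,e^{v_0}}Y$. Define
\[
Z_b=\sqrt{B/m}\sum_{j\in\mathcal B_b}\big\{\phi(N_j,Y_j-c_b)-\E_{N_j,e^{v_0}}\phi(N_j,Y)\big\}.
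\]
The differences $Y_j-c_b$ depend only on ratios of weights within $\mathcal B_b$. So the $Z_b$ are functions of the selected weights, and they are independent under $Q_n$.

Under the posterior, condition on a convergent sequence of values of $t$. Under $h_{1,e^v}$, the mean and variance of $Y$ are finite and smooth in $v$, so $c_b=O_P(m^{-1/2})$. Since $\E\phi'(C,Y)=0$, we have $\sum_{j\in\mathcal B_b}\phi'(N_j,Y_j)=o_P(m)$. By Taylor's formula, deleting $c_b$ changes $Z_b$ by $o_P(1)$. Furthermore, at $v=\log u$,
\[
\partial_v\E_{i,e^v}\phi(i,Y)=-\Cov\{\phi(i,Y),X\mid C=i\},
\]
and the average of this quantity under $g_u$ is $\omega$. The central limit theorem for bounded variables shows that the $Z_b$ are asymptotically independent $\calN(\omega t/\sqrt B,1)$ variables. Removing the conditioning, $(Z_1,\dots,Z_B)$ converges to the law $\nu_B$ of
\[
z_b=\epsilon_b+\omega t_\infty/\sqrt B,\qquad b=1,\dots,B,
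\]
where the $\epsilon_b$ are i.i.d.\ standard normal and independent of $t_\infty$.

Product laws on $[-\infty,\infty]^B$ form a weakly compact set, and total variation is weakly lower semicontinuous. Hence for every $B$ there is a product law $\nu_B'$ with
\begin{equation}\label{eq:blocks}
\lim_n\|\Pi_n-Q_n\|\ge\|\nu_B-\nu_B'\| .
\end{equation}

\medskip\noindent\emph{Step 3: many blocks.}
Fix $A>0$, and let $\bar z$ denote $z$ truncated to $[-A,A]$. Put
\[
s^2=\E\bar\epsilon_1^{\,2},\qquad p_A=\Prob(|\epsilon_1|<A),\qquad H_B=B^{-1/2}\sum_b\bar z_b .
\]
Let $B\to\infty$. Under $\nu_B$, the average $B^{-1}\sum_b\bar z_b^2$ tends to $s^2$ in probability, and $H_B$ converges in law to $s\epsilon_1+p_A\omega t_\infty$. This limit is a location mixture of $\calN(0,s^2r_A)$, where $r_A=1+p_A^2\omega^2/(s^2J)$. So, for $c>0$,
\[
\limsup_B\,\sup_x\,\nu_B(|H_B-x|\le cs)\le\Prob(|\epsilon_1|\le c/\sqrt{r_A}).
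\]
Under $\nu'_B$, along a subsequence, $B^{-1}\sum_b\bar z_b^2$ tends in probability to a constant. If the constant is not $s^2$, then $\|\nu_B-\nu_B'\|\to1$. Otherwise the variance of $H_B$ has upper limit at most $s^2$. Writing $x_B$ for its mean, the central limit theorem gives
\[
\liminf_B\nu'_B(|H_B-x_B|\le cs)\ge\Prob(|\epsilon_1|\le c).
\]
In both cases, optimizing over $c$ in \eqref{eq:blocks} gives $\lim_n\|\Pi_n-Q_n\|\ge D(r_A)$. Letting $A\to\infty$ gives the bound $D(1+\omega^2/J)$. By Lemma~\ref{lem:var}, its supremum over $\phi$ is $D(r)$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
We use two results from Brascamp and Lieb (1976). The first is Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. The second is their Theorem~4.1: if $e^{-\Psi}$ is a probability density with $\Psi\in C^2$ and $\nabla^2\Psi$ positive definite, then every square integrable $\eta\in C^1$ satisfies
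\begin{equation}\label{eq:BL}
\Var\eta\le\E\{\nabla\eta^{\top}(\nabla^2\Psi)^{-1}\nabla\eta\}.
\end{equation}
As in Lacker, Mukherjee and Yeung (2022), two functional inequalities reduce the problem to the mixed second derivatives of the log-density. A third, applied in the latent variable, then bounds these derivatives.

Fix $M=m$ and the counts. All expectations below are conditional on them. Put $x_j=\log(US_j)$. By \eqref{eq:joint}, the density of $(\bm x,V)$ is proportional to $\prod_j\exp(N_jx_j-e^{x_j})f(x_j-v)$. So $\bm x$ has density
\[
\pi(\bm x)\propto e^{F(\bm x)}\prod_j\exp(N_jx_j-e^{x_j}),\qquad e^{F(\bm x)}=\int\prod_jf(x_j-v)\,dv .
\]
By \eqref{eq:shape}, $\gamma=a(0+)$ is finite and $a(s)=\gamma+O(s)$. Integrability of $f$ forces $\gamma>0$. Therefore $f$, $|f'|$ and $|f''|$ are bounded by a multiple of $\exp(\gamma y-\beta e^y/2)$. This allows us to differentiate twice under the integrals that define $F$ and the marginals $\pi_j$. In particular, for $i\ne j$,
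\begin{gather*}
\partial_jF=\E\{a(S_j)\mid\bm x\},\qquad\partial_{ij}F=\Cov\{a(S_i),a(S_j)\mid\bm x\},\\
\partial_j\log\pi-(\log\pi_j)'=\partial_jF-\E(\partial_jF\mid x_j).
\end{gather*}
The variables $a(S_j)$, and hence $\partial_jF$, are square integrable.

Since $f$ is log-concave, $F$ is concave, and each $\pi_j$ is $\exp(N_jx_j-e^{x_j})$ times a log-concave function. So \eqref{eq:BL} holds with $\mathrm{diag}(e^{-x_i})$ in place of the inverse Hessian, both for $\bar\pi=\bigotimes_j\pi_j$ and for $\pi(\,\cdot\mid x_j)$. Apply it to $\sqrt{\pi/\bar\pi}$ under the first law and to $\partial_jF$ under the second. With \eqref{eq:d} and the Cauchy--Schwarz inequality,
\begin{align*}
\|\pi-\bar\pi\|^2\le\Var_{\bar\pi}\sqrt{\pi/\bar\pi}&\le\frac14\sum_j\E\{e^{-x_j}\Var(\partial_jF\mid x_j)\}\\
&\le\frac14\sum_{i\ne j}\E\{e^{-x_i-x_j}(\partial_{ij}F)^2\}\le\frac14\E\Big[\Big(\sum_je^{-x_j}\Var\{a(S_j)\mid\bm x\}\Big)^2\Big].
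\end{align*}
Put $b_j=-S_ja'(S_j)>0$, where $S_j=e^{x_j-v}$. Given $\bm x$, the negative log-density of $V$ has second derivative $\sum_ib_i$, and $\partial_va(S_j)=b_j$. Also $e^{-x_j}b_j\le L/U$. So \eqref{eq:BL} gives
\[
\sum_je^{-x_j}\Var\{a(S_j)\mid\bm x\}\le\E\Big(\frac{\sum_je^{-x_j}b_j^2}{\sum_jb_j}\,\Big|\,\bm x\Big)\le L\,\E(U^{-1}\mid\bm x).
\]
As $U^{-1}=T/\Gamma_n$, we obtain
\[
\|\pi-\bar\pi\|^2\le\frac{L^2}4\,\E U^{-2}=\frac{L^2\,\E T^2}{4(n-1)(n-2)} .
\]
Given $\bm w$, the total $T$ is independent of the counts. The conditional log-density of $\log T$ has derivative $\sum_ja(Tw_j)\le\alpha m-\beta T$. So, given $\bm w$, $T$ is smaller than a $\mathrm{Gamma}(\alpha m,\beta)$ variable in the likelihood ratio order. Hence $\E T^2\le(\alpha m+1)^2/\beta^2$, and the stated bound follows.

Finally, the non-allocated components have equal marginals. For non-random $M$, the marginals do not depend on the positions of the non-allocated atoms. So normalizing independent jumps with these marginals, placed at the observed values and at a posterior draw of the non-allocated atoms, gives a member of $\mathcal Q_n$. This proves the bound on $\Delta_n$. \qed

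\end{document}
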